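# Who Pays for a Wrong Prediction in Multi-agent Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction-aware learning, the costs of a game depend on a state of nature, and each agent acts on a private forecast of that state. Existing regret bounds charge an agent for the errors of the others, at best through the square root of their number. We ask whether this externality can be removed, and find a sharp threshold. Suppose that the conditional probability that some opponent errs stays below $1/2$ by a fixed margin. Then uncoupled dynamics with a public coin give agent $j$ expected regret $O(L^j+m\sqrt J\ln K)$ in every general-sum game with $J$ agents, $K$ actions and $m$ states. Here $L^j$ counts only her own errors, and the others may err in a constant fraction of the rounds. At probability $1/2$, the square root is unavoidable. Our dynamics ask agents to repeat their mistakes on purpose, and we prove that some deliberate sacrifice is necessary. With private coins only, the externality is still $O(\sqrt{\ln T})$ over $T$ rounds.

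## 1 Introduction.

Agents who learn together in a fixed game can do much better than agents who face an adversary (Syrgkanis et al., 2015; Daskalakis et al., 2021). Their regret can even stay bounded (Liu et al., 2026; Abbadi et al., 2026). The best known bound for $J$ agents with $K$ actions is $O(\sqrt J\ln K)$ (Soleymani and Piliouras, 2026; Ha and Luo, 2026).

Capitaine et al. (2025) let the game depend on one of $m$ states, which each agent must predict before playing. Write $L^j_T$ for the number of errors of agent $j$ in $T$ rounds, and $L_T=\sum_jL^j_T$. Ignoring $J$ and $K$, their algorithm POMWU has regret $O((\max_jL^j_T+m)^{3/4}T^{1/4})$. A better bound follows by treating errors as corruptions and running the dynamics of Tsuchiya et al. (2025) in each state:
$$O\big(L^j_T+\sqrt{mL_T\ln T}+m\ln T\big).\tag{1}$$
Both bounds charge a perfect forecaster for the errors of her opponents. If one opponent errs one percent of the time, even (1) is no better than the adversarial rate. This leads to our question.

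> Can agents learn in such a way that each of them pays only for her own prediction errors?

**Contributions.**

- We answer yes when the conditional probability that an opponent errs is at most $1/2-\gamma$. For fixed $\gamma>0$, our algorithm REPAIR has expected regret $O(L^j_T+m\sqrt J\ln K)$ (Corollary 1). The middle term of (1) disappears, and the cost per state equals the best known bound for games without errors. Without the margin condition, the bound degrades with the number of errors that violate it (Proposition 2).
- REPAIR uses a public coin whose law does not depend on the game. With private coins, the regret is $O(JL^j_T+m\ln K\sqrt{J\ln T})$ (Proposition 4).
- We answer no at probability $1/2$, even for two agents who know the game (Proposition 5). Moreover, at any positive error rate, beating the square root forces the erring agent to play dominated actions in rounds where her forecast is correct (Proposition 6).

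**Additional related works.** Games with observed contexts were introduced by Sessa et al. (2021). Closest to our question is the work of Tsuchiya et al. (2025, 2026), where a player pays linearly for her own deviations and a square root for those of the others. Their deviations are arbitrary. Our improvement uses two features of prediction errors: their timing is random, and their author can respond afterwards. The margin condition is modeled on Massart noise (Massart and Nédélec, 2006). Making amends for an accident also appears, for a different purpose, in contrite strategies for the noisy prisoner's dilemma (Wu and Axelrod, 1995).

We borrow several tools. Tuning Hedge by cumulative variance is due to Cesa-Bianchi et al. (2007). Daskalakis et al. (2021) showed that optimism yields a negative variance term. Hsieh et al. (2022) used an optimistic step larger than the learning rate to handle noisy feedback. Slowing down agents with negative regret is the principle of cautious optimism (Soleymani et al., 2025). Our multiplicative correction and our use of the Hellinger distance follow Soleymani and Piliouras (2026). To our knowledge, the repetition of errors, the random priority rule and the threshold are new.

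**Organization.** Section 2 gives the model, Section 3 the algorithm and its guarantees, and Section 4 the lower bounds. The proofs are in the appendices.

**Example 1.** Two agents choose actions in $\{-1,0,1\}$. There are two states $z_+,z_-$ and $m'=m-2\ge1$ further states, called *exposed*. The right action for agent 2 is $\pm1$ in $z_\pm$ and $0$ in exposed states. She pays $0$ for the right action and $1$ otherwise. Agent 1 pays $a^1a^2$ in exposed states and nothing elsewhere.

Agent 1 always predicts correctly. In an exposed state, agent 2 predicts $z_+$ or $z_-$ at random with a small probability. If agent 2 plays the right action for her forecast, the cumulative costs of agent 1's actions are symmetric random walks. Agent 1 then has regret of order $\sqrt{mL^2_T}$, whatever she does.

Now let agent 2 keep each wrong action for the next few visits to the same state. Her cost grows by a constant factor. Her successive actions become positively correlated, so agent 1 can bet on them. The gain is linear in $L^2_T$, and it outweighs the random walk.

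## 2 Model.

**Notation.** We write $\Delta_K$ for the simplex, $x.y$ for the coordinatewise product, and $x^+=\max(x,0)$. For $p\in\Delta_K$, $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ are taken over a coordinate drawn from $p$. We set $\min\emptyset=\infty$. The notation $O(\cdot)$ in the propositions and proofs hides only absolute constants.

**Setting.** We use the model of Capitaine et al. (2025), with $J\ge2$ and $K\ge2$. In state $z\in\mathcal Z\subset\mathbb R^d$, the action profile $\mathbf a$ costs agent $j$ the amount $\langle\phi^j(\mathbf a),z\rangle$. Any $m$ games take this form when $\mathcal Z$ is the canonical basis of $\mathbb R^m$. Two assumptions hold throughout.

**H1.** All costs lie in $[-1,1]$.

**H2.** The set $\mathcal Z$ has $m<\infty$ elements.

Round $t$ proceeds as follows.

1. Nature draws a state $Z_t$ and private predictions $\hat Z^1_t,\dots,\hat Z^J_t\in\mathcal Z$.
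2. Agent $j$ plays $w^j_t=\pi^j_t(\hat Z^j_t)\in\Delta_K$.
3. She observes $Z_t$ and the vector $\ell^j_t\in[-1,1]^K$ of expected costs of her actions against $\bigotimes_{j'\ne j}w^{j'}_t$ in state $Z_t$.
4. A public coin $\xi_t$ is tossed, independently of everything so far.

The last step is our only addition. Let $\mathcal F_t$ be the history up to and including $\xi_t$. Nature's draw may depend arbitrarily on $\mathcal F_{t-1}$, so the coin is public to nature too.

**Regrets.** Let $\mathscr T^z=\{t\le T:Z_t=z\}$. The contextual external regret is
$$R^j_T=\sum_{z\in\mathcal Z}\max_{a\in[K]}\sum_{t\in\mathscr T^z}\big(\langle w^j_t,\ell^j_t\rangle-\ell^j_t[a]\big).$$
We bound $\mathbb E[(R^j_T)^+]$, so that runs with negative regret cannot hide bad runs.

**Prediction errors.** Set
$$L^j_T=\mathbb E\sum_{t\le T}\mathbf 1\{\hat Z^j_t\ne Z_t\},\qquad q^j_t=\mathbb P\big(\exists j'\ne j:\hat Z^{j'}_t\ne Z_t\mid\mathcal F_{t-1},Z_t\big).$$
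Fix $\gamma\in(0,1/2]$. The margin condition for agent $j$ is the following.

**H3.** Almost surely, $q^j_t\le1/2-\gamma$ for all $t$.

**Remark 1.** H3 holds if the opponents share a classifier that, given the past, recognizes each state with probability at least $1/2+\gamma$. It also holds if their conditional error probabilities sum to at most $1/2-\gamma$. Errors may be correlated across agents, and the wrong labels may be chosen adversarially.

Without H3, call round $t$ *excused* for agent $j$ if an opponent errs and $q^j_t\le1/2-\gamma$. Let $B^j_T$ be the expected number of rounds in which an opponent errs and $q^j_t>1/2-\gamma$. We always have $B^j_T\le L_T$, and H3 gives $B^j_T=0$.

## 3 Learning without externalities.

**Algorithm.** In each state, REPAIR runs a Hedge strategy $p$ and adds three rules.

*Repeat.* An agent who errs keeps the strategy she played by mistake until the coin releases her.

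*Bet.* An agent exploits repetitions by tilting $p$ against a recent cost vector $g$:
$$\tau_s(p,g)=p.\big(\mathbf 1-s(g-\langle p,g\rangle\mathbf 1)\big).$$
This lies in $\Delta_K$ when $s\le1/4$ and $g\in[-1,1]^K$.

*Yield.* Bets on other agents' errors are themselves noise for third parties. Each agent therefore has a *level* $k\ge1$, which grows with the variance she has seen. While the agents of level $k$ update their bets, those of higher levels freeze theirs. The level allowed to bet is the minimum of a finite set $S$, which the coin updates as follows.

| Coin | Probability | Effect on $S$ |
|---|---|---|
| RESET | $\rho$ | empty $S$ |
| OPEN($k$), $k\ge1$ | $\varepsilon_k=\varepsilon/(k(k+1))$ | insert $k$ and delete all smaller elements |
| CLOSE($u$), $u\ge1$ | $\rho2^{-u}$ | delete the $u$ smallest elements (all, if there are fewer) |
| PASS | $1-2\rho-\varepsilon$ | none |

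The parameters are
$$\rho=\frac\gamma4,\qquad\varepsilon=\Big(\frac\gamma8\Big)^4,\qquad s=\frac{\gamma^3}{4\sqrt J},\qquad\eta=\frac{\gamma\varepsilon s}{16},$$
$$\eta_k=\frac{\eta}{k2^k},\qquad s_k=\frac{sk^2(k+1)}{2^k},\qquad V_k=\frac{8\cdot4^k\ln K}{\eta^2}.$$
They satisfy $s_k\le5s\le1/4$, and depend neither on $T$ nor on the numbers of errors.

> **Algorithm 1: REPAIR for agent $j$.**
>
> For each state $z$, initialize a level $k=1$, a counter $\Sigma=0$, a uniform $p$, a bet $g=0$, a set $S=\emptyset$, a lowered flag, and a plan $y_z=p$. In round $t$:
>
> 1. Play $w^j_t=y_{\hat Z^j_t}$. Observe $Z_t$, $\ell^j_t$ and $\xi_t$. The remaining steps affect only the variables of state $Z_t$.
> 2. Add $\mathrm{Var}_p(\ell^j_t)$ to $\Sigma$. Then replace $p$ by $p.\exp(-\eta_k\ell^j_t)$, normalized.
> 3. If $\hat Z^j_t\ne Z_t$, raise the flag.
> 4. Apply $\xi_t$ to $S$. If $\xi_t$ is RESET, lower the flag.
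> 5. If $\xi_t$ is RESET and $\Sigma\ge V_k$, increase $k$ by one, set $\Sigma=0$, and make $p$ uniform.
> 6. Set $g=0$ if $\min S>k$, and $g=\ell^j_t$ if $\min S=k$. Keep $g$ unchanged if $\min S<k$.
> 7. Set $y_{Z_t}=w^j_t$ if the flag is raised, and $y_{Z_t}=\tau_{s_k}(p,g)$ otherwise.

All agents compute the same sets $S$. No agent needs to observe the predictions, errors, levels or costs of another.

**RVU analysis.** We first bound the regret by a variation of the costs, in the spirit of the RVU (regret bounded by variation in utilities) property of Syrgkanis et al. (2015). Number the visits to state $z$ by $i=1,2,\dots$, and give index $i$ to the variables in force at visit $i$. Define
$$D^j_{z,k}=\sum_i\mathrm{Var}_{p_i}(\ell^j_i-\ell^j_{i-1}),$$
where the sum runs over the visits that are *not excused*, at which agent $j$ has level $k$ and $\min S_i=k$.

**Proposition 1.** *If agent $j$ uses Algorithm 1, then, whatever the others play,*
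$$\mathbb E[(R^j_T)^+]\le\frac8\gamma L^j_T+O\big(\gamma^{-8}m\sqrt J\ln K\big)+\frac1\gamma\sum_{z\in\mathcal Z}\sum_{k\ge1}s_k\,\mathbb ED^j_{z,k}.$$

The cost vector may jump arbitrarily at excused visits, which can be almost half of all visits. These jumps do not enter the bound.

**Individual regret.** In self-play, the remaining variation at level $k$ is polynomial in $k$ under H3, while $s_k$ decays exponentially. This gives our main result.

**Proposition 2.** *If all agents use Algorithm 1, then for every $j$ and $T$,*
$$\mathbb E[(R^j_T)^+]\le\frac8\gamma L^j_T+O\Big(\gamma^{-8}m\sqrt J\ln K+\gamma^{-6}\sqrt{mB^j_T\ln K}\,\ln^3(e+B^j_T)\Big).$$

**Corollary 1.** *If moreover H3 holds for agent $j$, then*
$$\mathbb E[(R^j_T)^+]\le\frac8\gamma L^j_T+O\big(\gamma^{-8}m\sqrt J\ln K\big).$$

An agent who makes boundedly many errors thus has bounded regret, even if her opponents err forever.

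**Equilibrium and social welfare.** Capitaine et al. (2025) show that the empirical joint play in each state forms a contextual coarse correlated equilibrium with error $\max_jR^j_T/T$. In $(\delta,\mu)$-smooth games with $\mu<1$, they also show that the average social cost exceeds $\delta/(1-\mu)$ times the optimum by at most $\sum_jR^j_T/((1-\mu)T)$. If H3 holds for all agents and $\gamma,\mu$ are fixed, Corollary 1 bounds both errors by $O((L_T+mJ^{3/2}\ln K)/T)$ in expectation.

**Robustness.** An agent remains protected if the others abandon the algorithm.

**Proposition 3.** *If agent $j$ uses Algorithm 1, the bound of Proposition 2 holds against arbitrary opponents with $T$ in place of $B^j_T$.*

**Private coins.** Without a public coin, we drop the set $S$ and replace steps 4–6 by two steps:

- With probability $\rho=\gamma/(4J)$, the agent draws a private RESET and lowers her flag.
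- If $\Sigma\ge V_k$, she increases $k$, sets $\Sigma=0$ and $g=0$, and makes $p$ uniform. Otherwise she sets $g=\ell^j_t$.

She uses $\eta=\gamma/32$, $\eta_k=\eta2^{-k}$, $s_k=2^{-k-1}$, and the same formula for $V_k$.

**Proposition 4.** *If all agents use this variant, then*
$$\mathbb E[(R^j_T)^+]\le\frac{8J}\gamma L^j_T+O\Big(\gamma^{-3}m\ln K\sqrt{J\ln(eT)}+\gamma^{-2}\sqrt{mB^j_T\ln K}\Big).$$

## 4 Lower bounds.

**Setting.** We use the game of Example 1, with $m'=m-2$. We allow any dynamics in which $\pi^1_t$, $\pi^2_t$ and nature's draw are independent given $\mathcal F_{t-1}$. The agents may know the game and the horizon, and may use public and private coins. A shared coin hidden from nature is excluded.

**The threshold.**

**Proposition 5.** *Let $\gamma\in[0,1/4]$, $\lambda\ge1$ and $T\ge2m'\lambda$. For any dynamics, there is an environment with $L^1_T=0$, $L^2_T\le m'\lambda/2$ and $q^j_t\le1/2-\gamma$ for all $j,t$, in which*
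$$\mathbb ER^1_T+\frac{8m'\lambda}T\,\mathbb ER^2_T\ge m'\Big(\frac{\sqrt\lambda}{34}-4\gamma\lambda\Big).$$

Suppose that agent 2 is guaranteed regret $o(T)$ whenever $L^2_T$ is bounded, and let $T\to\infty$. At $\gamma=0$, the perfect forecaster suffers regret $\Omega(\sqrt{mL^2_T})$. Hence no guarantee of the form $\mathbb ER^j_T\le f(L^j_T)$ survives at error probability $1/2$. For $0<\gamma\le1/272$, the choice $\lambda=(272\gamma)^{-2}$ shows that the additive term of Corollary 1 must be $\Omega(m/\gamma)$.

**Deliberate losses.** Let $U_T$ be the expected cost that agent 2 pays in rounds where her prediction is correct. She pays it only by playing strictly dominated actions.

**Proposition 6.** *Let $q\in(0,1/2]$ and $qT\ge2m'$. There is an i.i.d. environment with $L^1_T=0$, $L^2_T=qT/2$ and $q^1_t\le q$, in which all dynamics satisfy*
$$\mathbb ER^1_T+4U_T\ge\sqrt{m'L^2_T/18}.$$

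Agent 2 faces a constant cost vector in each state. If she runs in each state a learner with polylogarithmic regret on constant costs, then $U_T=o(\sqrt T)$, and agent 1 suffers $\Omega(\sqrt T)$ for fixed $q$ and $m$. The same holds for POMWU with a constant rate $\eta$, for which $U_T\le2m\sum_{i\ge0}e^{-\eta i}$. No sharper analysis of such dynamics can give Corollary 1.

## 5 Conclusion

The cost of a wrong prediction can be confined to its author when errors are less likely than not by a fixed margin, and this fails at probability one half. Our constants are large, and the additive term is only located between $\gamma^{-1}$ and $\gamma^{-8}$. We do not know whether private coins suffice to remove the factor $\sqrt{\ln T}$, or whether the result extends to swap regret.

## A Notations

Fix an agent $j$ and a state $z$, and number the visits to $z$ up to time $T$ by $i=1,\dots,n$. Let $k_i,p_i,g_i,S_i$ be her variables after $i-1$ updates. Let $w_i$ and $\ell_i$ be her play and cost vector at visit $i$. "Coin $i$" is the coin tossed at the end of that visit. Put
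$$x_i=\tau_{s_{k_i}}(p_i,g_i),\quad v_i=\mathrm{Var}_{p_i}(\ell_i),\quad b_i=\mathrm{Var}_{p_i}(g_i),\quad d_i=\mathrm{Var}_{p_i}(\ell_i-\ell_{i-1}).$$
Then $v_i,b_i\le1$ and $d_i\le4$. A visit is *off* if the agent errs in it or starts it with a raised flag. At all other visits, $w_i=x_i$. Let $\mathsf E$ be the set of excused visits.

Fix also a level $k$. Define its visits, and the *active* and *frozen* ones among them:
$$\mathsf I=\mathsf I_k=\{i\le n:k_i=k\},\quad\mathsf A=\{i\in\mathsf I:\min S_i=k\},\quad\mathsf F=\{i\in\mathsf I:k\in S_i,\ \min S_i<k\}.$$
Let $u_i$ be the number of elements of $S_i$ below $k$, and let $\mathbf 1_k=\mathbf 1\{\mathsf I_k\ne\emptyset\}$. We use the random sums
$$W=\sum_{\mathsf I}v_i,\quad P=\sum_{\mathsf A}b_i,\quad Q=\sum_{\mathsf A}v_i,\quad M_c=\sum_{\mathsf F}c^{u_i}b_i,\quad N=\sum_{\mathsf F}2^{-u_i}v_i,$$
and $D=D^j_{z,k}=\sum_{\mathsf A\setminus\mathsf E}d_i$.

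A *noise term* is a random variable $\mathcal M$ that vanishes when $\mathsf I=\emptyset$ and satisfies $\mathbb E\mathcal M^2=O(V_k)$. We write $X\preceq Y$ if $X\le Y+\mathcal M$ for some noise term $\mathcal M$.

## B Technical lemmas.

Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We use the standard facts that $\|p-p'\|_1\le2h(p,p')$, that $h^2\le\mathrm{KL}\le\chi^2$, and that $h^2$ is subadditive over product measures. By H1, they give
$$d_i\le\|\ell_i-\ell_{i-1}\|_\infty^2\le4\sum_{j'\ne j}h^2(w^{j'}_i,w^{j'}_{i-1}).\tag{2}$$

**Lemma 1.** *Let $p,p'\in\Delta_K$ be positive, $\ell,g\in[-1,1]^K$ and $\eta,s\in(0,1/4]$. Let $\tilde p\propto p.e^{-\eta\ell}$.*

1. *For every vector $f$, $e^{-2\eta}\mathrm{Var}_p(f)\le\mathrm{Var}_{\tilde p}(f)\le e^{2\eta}\mathrm{Var}_p(f)$.*
2. *We have $h^2(p,\tilde p)\le\eta^2\mathrm{Var}_p(\ell)$. Hedge with rate $\eta$ and uniform start has regret at most $\eta^{-1}\ln K+\eta\sum_i\mathrm{Var}_{p_i}(\ell_i)$.*
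3. *We have $\langle\tau_s(p,g)-p,\ell\rangle=-s\,\mathrm{Cov}_p(g,\ell)$ and $h^2(\tau_s(p,g),p)\le s^2\mathrm{Var}_p(g)$.*
4. *We have $h(\tau_s(p,g),\tau_s(p',g))\le2h(p,p')$.*

*Proof.* Part 1 follows from $\tilde p/p\in[e^{-2\eta},e^{2\eta}]$ and $\mathrm{Var}_p(f)=\min_c\langle p,(f-c)^2\rangle$.

For part 2, the inequality $e^y\le1+y+y^2$ on $[-1,1]$, applied to the centered costs, gives
$$\mathrm{KL}(p,\tilde p)=\eta\langle p,\ell\rangle+\ln\langle p,e^{-\eta\ell}\rangle\le\eta^2\mathrm{Var}_p(\ell).$$
For the regret, sum this inequality and use $\prod_i\langle p_i,e^{-\eta\ell_i}\rangle\ge K^{-1}e^{-\eta\sum_i\ell_i[a]}$.

Part 3 follows from the definition of $\tau_s$ and from $h^2\le\chi^2$.

For part 4, write the two tilts as $p.f$ and $p'.f'$, where $f,f'$ have coordinates in $[1/2,3/2]$. Then $\|\sqrt f-\sqrt{f'}\|_\infty\le s|\langle p-p',g\rangle|\le h(p,p')/2$. The triangle inequality bounds the distance by $(\sqrt{3/2}+1/2)\,h(p,p')$. ∎

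**Lemma 2.** *Let agent $j$ use Algorithm 1.*

1. *If $i\in\mathsf A\cup\mathsf F$, then $i-1\in\mathsf I$ and coin $i-1$ is not RESET. Moreover, $g_i=\ell_{i-1}$ on $\mathsf A$, $g_i=g_{i-1}$ on $\mathsf F$, and $g_i=0$ on the rest of $\mathsf I$.*
2. *We have $W\ge V_k\mathbf 1_{k+1}$, $\ \mathbb EW\le2V_k$, $\ \mathbb ED\le12V_k$ and $\ \mathbb E\sum_{\mathsf I}4^{u_i}b_i\le8V_k$.*
3. *We have $\rho M_2\preceq8\varepsilon P$.*
4. *We have $\varepsilon_kW\preceq2P+1$, $\ \rho N\preceq2P+1$ and $\ Q\preceq(1+\gamma)(P+1)$.*
5. *We have $\sum_{\mathsf A\cap\mathsf E}b_i\preceq(1/2-\gamma)P$.*

*Proof.* The parameters satisfy $3\varepsilon\le\rho/4$ and $e^{2\eta_k}\le(1-\rho/4)^{-1}\le2$.

*Part 1.* Levels change only at a RESET, and $S$ is empty initially and after each RESET. This gives the first claim. The values of $g_i$ on $\mathsf A$ and $\mathsf F$ come from step 6.

Now let $i\in\mathsf I$ with $k\notin S_i$. If $\min S_i>k$, then $g_i=0$. Otherwise $i-1\in\mathsf I$ and $g_i=g_{i-1}$. Also $k\notin S_{i-1}$, because an operation that deletes $k$ leaves no smaller element. Induction gives $g_i=0$.

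*Parts 2 and 3.* Level $k$ ends only when its counter has reached $V_k$, so $W\ge V_k\mathbf 1_{k+1}$. The visits of $\mathsf I$ whose step 2 leaves the counter below $V_k$ contribute at most $V_k$ to $W$. Each other visit of $\mathsf I$ ends the level with probability $\rho$, so their expected number is at most $1/\rho\le V_k$. Thus $\mathbb EW\le2V_k$. Lemma 1.1 gives $P\le2W$, and hence $D\le2P+2Q\le6W$.

Let $c\in\{2,4\}$. For $i\in\mathsf A\cup\mathsf F$, define $\omega_i$ from coin $i$:

- $\omega_i=c$ for OPEN;
- $\omega_i=0$ for RESET;
- $\omega_i=\mathbf 1\{i\in\mathsf F\}$ for CLOSE or PASS.

Suppose $i+1\in\mathsf F$. Then $k\in S_i$, since inserting $k$ would make it the minimum. So $i\in\mathsf A\cup\mathsf F$, $b_{i+1}\le e^{2\eta_k}b_i$ and $c^{u_{i+1}}\le c^{u_i}\omega_i$. Therefore
$$M_c\le e^{2\eta_k}\sum_{\mathsf A\cup\mathsf F}c^{u_i}b_i\,\omega_i.$$
Given everything before coin $i$, the mean of $\omega_i$ is $c\varepsilon$ on $\mathsf A$, and $1-\rho+(c-1)\varepsilon\le1-3\rho/4$ on $\mathsf F$. Replacing each $\omega_i$ by this mean gives
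$$M_c\le(1-\rho/2)M_c+2c\varepsilon P+\mathcal M_c,$$
where $\mathcal M_c$ is a sum of martingale differences over the rounds $t\le T$. All these variables are integrable because $u_i\le T$.

For $c=4$, taking expectations gives $\mathbb EM_4\le(16\varepsilon/\rho)\,\mathbb EP\le\mathbb EP$. Thus $\mathbb E\sum_{\mathsf I}4^{u_i}b_i=\mathbb E[P+M_4]\le8V_k$, which completes part 2.

For $c=2$, orthogonality of the increments gives $\mathbb E\mathcal M_2^2=O(\mathbb E\sum_{\mathsf I}4^{u_i}b_i^2)=O(V_k)$. So $\mathcal M_2$ is a noise term, which proves part 3.

*Part 4.* If $i\in\mathsf I$ and $\min S_{i+1}=k$, then either $i=n$, or $i+1\in\mathsf A$ and $v_i\le e^{2\eta_k}b_{i+1}$. Let $\theta_i$ be the probability that $\min S_{i+1}=k$, given everything before coin $i$. Then
$$\sum_{\mathsf I}\theta_iv_i\preceq\sum_{\mathsf I}v_i\mathbf 1\{\min S_{i+1}=k\}\le e^{2\eta_k}P+1,$$
because the first two sums differ by a martingale with second moment at most $\mathbb EW$. The coin gives three lower bounds on $\theta_i$:

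- $\theta_i\ge\varepsilon_k$ on $\mathsf I$, through OPEN($k$);
- $\theta_i\ge\rho2^{-u_i}$ on $\mathsf F$, through CLOSE($u_i$);
- $\theta_i\ge1-9\rho/4$ on $\mathsf A$, through PASS.

These yield the three claims. The last one uses $(1-\rho/4)(1-9\rho/4)\ge1-5\gamma/8\ge(1+\gamma)^{-1}$.

*Part 5.* If visit $i$ takes place in round $t$, then $b_i\mathbf 1\{i\in\mathsf A\}$ is determined by $\mathcal F_{t-1}$ and $Z_t$. Given these, the round is excused with probability at most $1/2-\gamma$. Replacing $\mathbf 1\{i\in\mathsf E\}$ by its conditional mean changes the sum by a martingale with second moment at most $\mathbb EP\le4V_k$. ∎

**Lemma 3.** *For $X\ge0$ and $r\in\{0,3\}$,*
$$\sum_{k\ge1}k^r2^{-k}\min(X,V_k)=O\big(\eta^{-1}\sqrt{X\ln K}\,\ln^r(e+X)\big).$$

*Proof.* Let $X>0$. Write $V_k=4^kV_0$, where $V_0\ge1$, and set $y=\log_4(X/V_0)$. Then $2^{-k}\min(X,V_k)=\sqrt{XV_0}\,2^{-|k-y|}$, and $\sum_{k\ge1}k^r2^{-|k-y|}=O((1+y^+)^r)$. ∎

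**Lemma 4.** *Let $\lambda\ge1$ and $\theta\in(0,1]$. Let $(H_t)$ be a martingale with $H_0=0$, whose increments are bounded by $2$ and have conditional variances in $[\theta\lambda/T,\lambda/T]$. Then $\mathbb E|H_T|\ge\sqrt{\theta^3\lambda/18}$.*

*Proof.* We have $\mathbb EH_t^2\le\lambda$ for $t\le T$, and $\mathbb EH_T^2\ge\theta\lambda$. Expanding the fourth power gives $\mathbb E[H_t^4-H_{t-1}^4]\le(6\lambda+8\sqrt\lambda+4)\lambda/T$. Hence $\mathbb EH_T^4\le18\lambda^2$. Conclude with Hölder's inequality, $(\mathbb EH_T^2)^3\le(\mathbb E|H_T|)^2\,\mathbb EH_T^4$. ∎

## C Proofs.

### Proof of Proposition 1.

*Step 1: own errors.* The flag is raised at the start of visit $i+1$ only if visit $i$ is off and coin $i$ is not RESET. The expected number $\nu$ of off visits, over all states, therefore satisfies $\nu\le L^j_T+(1-\rho)\nu$. Replacing $w_i$ by $x_i$ changes the regret by at most $2$ per off visit. This costs at most $2L^j_T/\rho=8L^j_T/\gamma$ in expectation.

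*Step 2: active bets.* Fix $z$ and $k$. For $i\in\mathsf A$,
$$\mathrm{Cov}_{p_i}(g_i,\ell_i)=\tfrac12\mathrm{Var}_{p_i}(g_i+\ell_i)-\tfrac12b_i-\tfrac12v_i.$$
On $\mathsf E$, we bound the first term below by zero. Elsewhere we use $g_i+\ell_i=2g_i+(\ell_i-\ell_{i-1})$, which gives
$$\tfrac12\mathrm{Var}_{p_i}(g_i+\ell_i)\ge2b_i-2\sqrt{b_id_i}\ge(2-\gamma)b_i-d_i/\gamma.$$
Since $(2-\gamma)(1/2+\gamma)\ge1+\gamma$, parts 4 and 5 of Lemma 2 give
$$\sum_{\mathsf A}\mathrm{Cov}_{p_i}(g_i,\ell_i)\succeq(1+\gamma)P-\frac D\gamma-\frac P2-\frac{1+\gamma}2(P+1).\tag{3}$$
The threshold $1/2$ enters here: the coefficient of $P$ is $\gamma/2$.

*Step 3: frozen bets.* By Cauchy–Schwarz and the AM–GM inequality,
$$\sum_{\mathsf F}|\mathrm{Cov}_{p_i}(g_i,\ell_i)|\le\sum_{\mathsf F}\sqrt{b_iv_i}\le\frac{M_2}{4\sqrt\varepsilon}+\sqrt\varepsilon\,N.$$
We have $\sqrt\varepsilon/\rho=\gamma/16$ and $1/(4\rho\sqrt\varepsilon)=64\gamma^{-3}$. By parts 3 and 4 of Lemma 2, the right side is at most $\gamma(P+1)/4$ plus $\gamma^{-3}$ times a noise term.

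The bet is zero on the rest of $\mathsf I$. Combining with (3), for some noise term $\mathcal M$,
$$G:=\sum_{\mathsf I}\mathrm{Cov}_{p_i}(g_i,\ell_i)\ge\frac\gamma4P-1-\frac D\gamma-\gamma^{-3}\mathcal M.\tag{4}$$
Since $\varepsilon_kW\preceq2P+1$, there is then a noise term $\mathcal N_k$ with
$$G\ge\frac{\gamma\varepsilon_k}8W-2-\frac D\gamma-\gamma^{-3}\mathcal N_k.$$

*Step 4: each level pays for the next.* Let $r_k=\max_a\sum_{\mathsf I}(\langle x_i,\ell_i\rangle-\ell_i[a])$. Lemma 1 gives
$$r_k\le\frac{\ln K}{\eta_k}\mathbf 1_k+\eta_kW-s_kG.$$
The parameters satisfy $\gamma\varepsilon_ks_k/8=2\eta k2^{-k}$ and $\eta_k\le\eta k2^{-k}$. The terms in $W$ therefore sum to at most
$$-\eta k2^{-k}W\le-\eta k2^{-k}V_k\mathbf 1_{k+1}\le-\frac{2\ln K}{\eta_{k+1}}\mathbf 1_{k+1}.$$
As $\mathcal N_k$ vanishes when $\mathbf 1_k=0$, the AM–GM inequality gives
$$s_k\gamma^{-3}\mathcal N_k\le\frac{\ln K}{\eta_k}\mathbf 1_k+\frac{\eta_ks_k^2\mathcal N_k^2}{4\gamma^6\ln K}.$$
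When we sum over $k$, the terms with indicators telescope:
$$\sum_kr_k\le\frac{2\ln K}{\eta_1}+\sum_k\Big(2s_k+\frac{s_kD^j_{z,k}}\gamma+\frac{\eta_ks_k^2\mathcal N_k^2}{4\gamma^6\ln K}\Big).\tag{5}$$
The right side is nonnegative, so it bounds the positive part of the regret of $(x_i)$ in state $z$. Finally,
$$\eta=\Theta(\gamma^8/\sqrt J),\qquad s/\eta=O(\gamma^{-5}),\qquad s_k^2V_k=O(\gamma^{-10}k^6\ln K).\tag{6}$$
The first term of (5) is thus $O(\gamma^{-8}\sqrt J\ln K)$, and $\sum_ks_k=O(1)$. The terms in $\mathcal N_k^2$ have total expectation $O(\eta\gamma^{-16})=O(\gamma^{-8})$. Summing over the states and adding Step 1 completes the proof. ∎

### Proof of Proposition 2.

Write $B^j_T=\sum_zB_z$, splitting the rounds by state. Fix $z$ and $k$. The visits of $\mathsf A\setminus\mathsf E$ at which an opponent errs contribute at most $\min(4B_z,12V_k)$ to $\mathbb ED$.

Consider a visit $i\in\mathsf A$ at which no opponent errs. Fix an opponent, and mark her variables with primes. Coin $i-1$ is not RESET, so her level $k'$ is the same at visits $i-1$ and $i$.

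If her flag is raised at the start of visit $i$, then $w'_i=w'_{i-1}$. Otherwise neither visit is off for her, so she moves from $x'_{i-1}$ to $x'_i$. Lemma 1 then gives two cases.

- If $k'>k=\min S_i$, her bet is unchanged, and $h^2(x'_i,x'_{i-1})\le4\eta_{k'}^2v'_{i-1}$.
- If $k'\le k$, the triangle inequality through $p'_i$ and $p'_{i-1}$ gives $h^2(x'_i,x'_{i-1})\le3\eta_{k'}^2v'_{i-1}+3s_{k'}^2(b'_i+b'_{i-1})$.

Apply (2), and then Lemma 2.2 to each level of each opponent. These visits contribute to $\mathbb ED$ at most
$$O\Big(J\sum_{k'\ge1}\eta_{k'}^2V_{k'}+J\sum_{k'\le k}s_{k'}^2V_{k'}\Big)=O(\gamma^{-10}Jk^7\ln K),$$
by (6) and the identity $\eta_{k'}^2V_{k'}=8(\ln K)/k'^2$. Therefore
$$\mathbb ED^j_{z,k}=O\big(\gamma^{-10}Jk^7\ln K+\min(B_z,V_k)\big).$$

Insert this into Proposition 1. Since $\sum_ks_kk^7=O(\gamma^3/\sqrt J)$, the first part contributes $O(\gamma^{-8}\sqrt J\ln K)$ per state. By Lemma 3 and (6), the second contributes $O(\gamma^{-6}\sqrt{B_z\ln K}\,\ln^3(e+B_z))$. Conclude with $\sum_z\sqrt{B_z}\le\sqrt{mB^j_T}$. Corollary 1 is the case $B^j_T=0$. ∎

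### Proof of Proposition 3.

Against any opponents, $\mathbb ED^j_{z,k}\le\min(4\,\mathbb E|\mathscr T^z|,12V_k)$. Apply Proposition 1 and Lemma 3, and use $\sum_z|\mathscr T^z|=T$. ∎

### Proof of Proposition 4.

Step 1 of the proof of Proposition 1 now costs $2L^j_T/\rho=8JL^j_T/\gamma$. Let $\mathsf A$ be $\mathsf I$ without its first visit, at which the bet is zero. There are no frozen visits. The restart rule and Lemma 1.1 give, on every path,
$$V_k\mathbf 1_{k+1}\le W\le V_k+1,\qquad P\le2W,\qquad Q\le W\le(1+\gamma/2)P+1.$$

Enlarge $\mathsf E$ by the visits $i+1$ such that some opponent draws RESET after visit $i$, and define $D$ with this larger set. The weight $b_{i+1}\mathbf 1\{k_i=k_{i+1}=k\}$ is determined before these draws. These weights sum to at most $P+1$ over $i\le n$, and some opponent draws RESET with probability at most $\gamma/4$. Arguing as in Lemma 2.5,
$$\sum_{\mathsf A\cap\mathsf E}b_i\preceq(1/2-\gamma)P+\gamma(P+1)/4.$$
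Step 2 then gives
$$G\succeq(1+\gamma)P-\frac\gamma2(P+1)-\frac D\gamma-\frac{P+Q}2\ge\frac\gamma4P-1-\frac D\gamma\ge\frac\gamma8W-2-\frac D\gamma.$$
Here $\gamma s_k/8=2\eta_k$ and $\eta_kV_k\ge2(\ln K)/\eta_{k+1}$. Step 4 therefore yields (5) without the factor $\gamma^6$. Since $s_k^2V_k=O(\gamma^{-2}\ln K)$, the terms of (5) that do not involve $D$ have total expectation $O(\gamma^{-1}\ln K)$.

At a visit of $\mathsf A\setminus\mathsf E$ where no opponent errs, each opponent either repeats her play or moves from $x'_{i-1}$ to $x'_i$. A change of level contributes at most $2$ to $h^2$. Within a level $k'$, the triangle inequality used for Proposition 2 bounds the sum of her squared moves by $O(s_{k'}^2V_{k'})=O(\gamma^{-2}\ln K)$. She reaches $O(\ln(eT))$ levels, because $V_{k'}\ge4^{k'}$ and $v'_i\le1$. By (2) and $D\le6W$,
$$\mathbb ED=O(\min(X_z,V_k)),\qquad X_z=B_z+\gamma^{-2}J\ln K\ln(eT).$$
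Lemma 3 with $r=0$ bounds $\gamma^{-1}\sum_ks_k\mathbb ED$ by $O(\gamma^{-2}\sqrt{X_z\ln K})$. Summing over $z$ completes the proof. ∎

### Proofs of Propositions 5 and 6.

Both environments have the following form, with parameters $\kappa,q\le1/2$. States are i.i.d. Each exposed state has probability $\kappa/m'$, and each of $z_\pm$ has probability $(1-\kappa)/2\ge1/4$. In an exposed state, with probability $q$, agent 2 receives the prediction $z_{\sigma_t}$ for a random sign $\sigma_t$. All other predictions are correct.

Let $\alpha_t$ and $X_t$ be the mean actions of agents 1 and 2 in round $t$. Then
$$R^1_T=\sum_{z\text{ exposed}}\Big(\sum_{t\in\mathscr T^z}\alpha_tX_t+\Big|\sum_{t\in\mathscr T^z}X_t\Big|\Big).\tag{7}$$
Replacing $X_t$ by another variable $Y_t$ changes (7) by at most $2\sum|X_t-Y_t|$, the sum being over exposed rounds.

Let $\zeta_t=\sum_\pm(1-\pi^2_t(z_\pm)[\pm1])$, and let $U'$ be the part of $U_T$ paid in the states $z_\pm$. Then $U'\ge\frac14\sum_t\mathbb E\zeta_t$. An error has probability $\kappa q$, independently of $\zeta_t$, and on an error $|X_t-\sigma_t|\le2\zeta_t$. Hence
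$$\mathbb E\sum_{\text{errors}}|X_t-\sigma_t|\le8\kappa qU'\le4\kappa U'.\tag{8}$$

*Proposition 5.* Take $\kappa=m'\lambda/T$ and $q=1/2-\gamma$. Let $\beta_t(z)$ be the conditional expectation, given $\mathcal F_{t-1}$, of the mean action under $\pi^2_t(z)$. In the exposed state $z$, nature draws $\sigma_t$ with mean $-\beta_t(z)$. Set $Y_t=\sigma_t$ on errors and $Y_t=X_t$ otherwise. By (8), this replacement costs at most $8\kappa U_T$ in expectation. Also $U_T\le\mathbb ER^2_T$, because agent 2's comparator has zero cost.

Condition on $\mathcal F_{t-1}$ and $Z_t=z$. Then $Y_t$ is independent of $\alpha_t$ and has mean $\mu_t=2\gamma\beta_t(z)$. Its variance is at most $1$, and at least
$$q\,\mathbb E(\sigma_t-\mu_t)^2=q\big(1+2\mu_t\beta_t(z)+\mu_t^2\big)\ge\tfrac14.$$
Lemma 4 with $\theta=1/4$ gives $\mathbb E|\sum_{t\in\mathscr T^z}(Y_t-\mu_t)|\ge\sqrt\lambda/34$. Since $|\mu_t|\le2\gamma$ and $\mathbb E|\mathscr T^z|=\lambda$, the means cost at most $2\gamma\lambda$ in each of the two terms of (7). Summing over the $m'$ exposed states proves the claim.

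*Proposition 6.* Take $\kappa=1/2$ and uniform signs $\sigma_t$. Set $Y_t=\sigma_t$ on errors and $Y_t=0$ otherwise. In a correctly predicted exposed round, $|X_t|$ is at most the cost of agent 2. Together with (8), this gives $\mathbb E\sum|X_t-Y_t|\le2U'+(U_T-U')\le2U_T$.

We have $\mathbb E[\alpha_tY_t]=0$. Lemma 4, with $\theta=1$ and $\lambda=L^2_T/m'\ge1$, gives $\mathbb E|\sum_{t\in\mathscr T^z}Y_t|\ge\sqrt{\lambda/18}$ for each exposed $z$. By (7), $\mathbb ER^1_T\ge\sqrt{m'L^2_T/18}-4U_T$. ∎
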